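# Well-Conditioned Tensors of High Order and the Spin Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of a tensor compares the longest and shortest vectors obtained by contracting all modes but one with unit vectors. It governs the relative error of pairwise perturbation, and it can be finite only if the remaining mode is long enough. We characterize its optimal value for real tensors in the limit of high order. Our main theorem states that every bounded, closed family of tensors that is stable under contraction and has members of every order contains a sequence built from the spin group. Consequently, the least condition number of an $m\times s\times\cdots\times s$ tensor converges, as the order grows, to the least condition number of a linear map from $\mathrm{Spin}(s)$ to $\mathbb R^m$. This limit is finite for $m=\binom s2+1$ and at most $1+\epsilon$ for $m=O(\epsilon^{-2}s^2\log s)$, whereas the Hurwitz–Radon construction needs $m$ exponential in $s$. For tensors compressed along a dimension tree, we show that the Hurwitz–Radon dimension is exactly the least rank that keeps the condition number bounded.

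## 1. Introduction

Contracting a tensor with vectors along all but one mode is the basic operation of alternating least squares (ALS) for CP decomposition, where it gives one column of the matricized tensor times Khatri–Rao product (MTTKRP) [15]. Ma and Solomonik [19] approximate this operation by *pairwise perturbation* and bound the relative error using a *tensor condition number*. They observe that an $s\times s\times s$ tensor can have a finite condition number only for $s\in\{1,2,4,8\}$. Their method saves the most work at high order, so we ask how well conditioned a tensor of high order can be. We consider real tensors with $d$ *input modes* of size $s$ and one *output mode* of size $m$.

For $d=2$, tensors with finite condition number are the nonsingular bilinear maps [2, 7, 8, 12], and those with condition number one solve the Hurwitz problem [13, 21]. Less is known for large $d$. Polynomial multiplication has finite condition number with $m=d(s-1)+1$, and no smaller $m$ works over the complex numbers [20]. Gaussian tensors are well conditioned once $m$ is a large multiple of $ds\log d$ [23]. Both sizes grow with the order. Nested products in the real division algebras avoid this growth when $s\le 8$ [18]. For general $s$, the only order-independent size known to us comes from chaining Hurwitz–Radon matrices, whose dimension $\delta(s)$ is at least $2^{s/2-1}$.

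In Section 3, we introduce *spin tensors*, which multiply their inputs in a Clifford algebra and then apply a linear map. At every order, they achieve bounded condition number with $m=\binom s2+1$, and condition number at most $1+\epsilon$ with $m=O(\epsilon^{-2}s^2\log s)$. For $s=64$, the first size is $2017$, while $\delta(s)=2^{31}$. They also improve the upper bound of [16] on the best rank-one approximation ratio when $d\gg s$.

Section 4 contains the main result, which shows that spin tensors cannot be avoided. Any bounded sequence of tensors with fixed $m,s$ and growing order has partial contractions that converge to spin tensors. No algebraic structure is assumed, and the Clifford relations arise from boundedness alone. It follows that spin tensors are optimally conditioned in the limit $d\to\infty$, for every $m$ and $s$. It also follows that a well-conditioned tensor of high order has rank at least $\delta(s)$ at some node of every dimension tree. This bound is attained, so Radon's theorem survives the replacement of exact isometry by any bounded distortion.

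In Section 5, we show that order independence fails for complex vectors, and that for real vectors it requires $m\ge(1-o(1))s\log_2 s$. We do not close the gap between this bound and $\binom s2+1$.

## 2. Background

We fix notation, relate the condition number to pairwise perturbation, and collect the facts we need about Clifford algebras.

### 2.1. Notation and Definitions

Throughout, $s\ge2$, $q=\binom s2$, and vector norms are Euclidean. The standard basis of $\mathbb R^s$ is $\mathbf e_0,\dots,\mathbf e_{s-1}$. We identify a tensor $\mathcal T\in\mathbb R^{m\times s\times\cdots\times s}$ of order $d+1$ with the multilinear map
$$(\mathbf x^{(1)},\dots,\mathbf x^{(d)})\mapsto\mathcal T(\mathbf x^{(1)},\dots,\mathbf x^{(d)})\in\mathbb R^m .$$
Its *fibers* are its values on tuples of basis vectors. A *partial contraction* of $\mathcal T$ substitutes unit vectors into some input modes and keeps the others in their original order. For a set $I$ of input modes, $\operatorname{rank}_I\mathcal T$ is the rank of the unfolding that separates $I$ from all other modes, including the output.

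### 2.2. Tensor Condition Number

Following [19], we set
$$\kappa(\mathcal T)=\frac{\max\|\mathcal T(\mathbf x^{(1)},\dots,\mathbf x^{(d)})\|}{\min\|\mathcal T(\mathbf x^{(1)},\dots,\mathbf x^{(d)})\|},$$
with both extrema taken over real unit vectors, and $\kappa(\mathcal T)=\infty$ if the minimum is zero. The numerator is the spectral norm $\|\mathcal T\|_2$. Let $\kappa_d(m,s)$ be the infimum of $\kappa(\mathcal T)$ over tensors with $d$ input modes. Partial contraction cannot increase $\kappa$, so $\kappa_d(m,s)$ is nondecreasing in $d$.

Without its second order correction, pairwise perturbation replaces $\mathcal T(\mathbf x^{(1)},\dots,\mathbf x^{(d)})$ by its first order Taylor expansion about an earlier set of factor vectors. For fixed $d$ and relative changes of size $\epsilon$, the relative error is $O(\epsilon^2\kappa(\mathcal T))$ [19]. Lemma 2.1 shows that a finite condition number is also necessary for any uniform relative error bound.

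**Lemma 2.1.** *Let $d\ge2$, $\mathcal T\ne0$ and $\kappa(\mathcal T)=\infty$. There are unit factor vectors and arbitrarily small changes for which the exact value is zero and the pairwise perturbation estimate is nonzero.*

*Proof.* We claim that at some tuple of unit vectors where $\mathcal T$ vanishes, freeing a suitable pair of modes gives a nonzero bilinear map. Otherwise, replacing one vector of any zero would give another zero, and repeating this would show $\mathcal T=0$. Perturb only that pair of modes. Up to sign, the Taylor remainder is this bilinear map applied to the two perturbations, and it can be made nonzero. ∎

### 2.3. The Clifford Algebra and the Spin Group

Let $\mathrm{Cl}$ be the real algebra with generators $\gamma_1,\dots,\gamma_{s-1}$ and relations
$$\gamma_a^2=-1,\qquad \gamma_a\gamma_b=-\gamma_b\gamma_a\quad(a\ne b).$$
We declare its $2^{s-1}$ ordered monomials to be orthonormal, and write
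$$\lambda(\mathbf x)=x_0+\sum_{a\ge1}x_a\gamma_a\qquad(\mathbf x\in\mathbb R^s).$$
We use two standard facts [17, Chapter I].

- The finite products of elements $\lambda(\mathbf x)$ with $\|\mathbf x\|=1$ form the group $\mathrm{Spin}(s)$. It is a compact manifold of dimension $q$ in the unit sphere of $\mathrm{Cl}$, and it covers $SO(s)$ with kernel $\{\pm1\}$.
- The least dimension of a nonzero real $\mathrm{Cl}$-module, left or right, is the *Hurwitz–Radon dimension*
$$\delta(s)=2^{\#\{1\le j\le s-1\,:\,j\equiv0,1,2,4\ (\mathrm{mod}\ 8)\}}.$$
Every finite-dimensional module has an inner product for which $\lambda(\mathbf x)$ acts orthogonally whenever $\|\mathbf x\|=1$.

By Givens QR, each element of $SO(s)$ is a product of $q$ rotations in a fixed sequence of coordinate planes. Lifting these rotations shows that $\mathrm{Spin}(s)$ is the image of
$$\Psi(\theta)=\prod_{j=1}^{q}(\cos\theta_j+\sin\theta_j\,\omega_j),\tag{2.1}$$
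where each $\omega_j$ is a fixed monomial $\gamma_a$ or $\gamma_a\gamma_b$. The factor $-1$ is obtained by adding $\pi$ to $\theta_1$.

## 3. Spin Tensors

For a linear map $G:\mathrm{Cl}\to\mathbb R^m$, we define the *spin tensor* with $d$ input modes by
$$\mathcal S_d(G)(\mathbf x^{(1)},\dots,\mathbf x^{(d)})=G\big(\lambda(\mathbf x^{(1)})\cdots\lambda(\mathbf x^{(d)})\big).$$
On unit vectors, the argument of $G$ lies in $\mathrm{Spin}(s)$. Hence, for every $d$,
$$\kappa(\mathcal S_d(G))\le\kappa(G):=\frac{\max_{h\in\mathrm{Spin}(s)}\|G(h)\|}{\min_{h\in\mathrm{Spin}(s)}\|G(h)\|}.\tag{3.1}$$
We write $\kappa_{\mathrm{spin}}(m,s)$ for the infimum of $\kappa(G)$ over all $G$.

The classical construction is the case $G(z)=\mathbf wz$, where $\mathbf w$ is a unit vector in a right module of dimension $\delta(s)$. It has $\kappa(G)=1$, and we call its tensors *Hurwitz–Radon chains*. Since $\mathrm{Spin}(s)$ has dimension only $q$, a random $G$ can have a much smaller target.

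**Theorem 3.1.** *If $m>q$, then $\kappa_{\mathrm{spin}}(m,s)<\infty$. If $0<\epsilon\le1$ and $m\ge400\,\epsilon^{-2}q\ln(13q)$, then $\kappa_{\mathrm{spin}}(m,s)\le1+\epsilon$.*

*Proof.* The pairs $(h,G)$ with $h\in\mathrm{Spin}(s)$ and $G(h)=0$ form a manifold of dimension $q+m(2^{s-1}-1)$. If $m>q$, its projection to the $m2^{s-1}$-dimensional space of maps $G$ has measure zero. This proves the first claim.

For the second, let $G$ have independent standard Gaussian entries and put
$$F(\theta)=\|G(\Psi(\theta))\|^2/m-1 .$$
In each variable, $F$ has the form $a+b\cos2\theta_j+c\sin2\theta_j$, so $|\partial F/\partial\theta_j|\le2\max|F|$. Take a grid with $13q$ equally spaced values of each angle. Every $\theta$ is within $1/(4q)$ of a grid point in each coordinate, so
$$\max|F|\le\max_{\text{grid}}|F|+\tfrac12\max|F|.$$
At each point, $m(F+1)$ is chi-squared with $m$ degrees of freedom, and therefore $\Pr(|F|\ge\epsilon/6)\le2e^{-m\epsilon^2/288}$. Our choice of $m$ gives $2(13q)^qe^{-m\epsilon^2/288}<1$. Some $G$ thus has $\max|F|\le\epsilon/3$, and then $\kappa(G)^2\le(3+\epsilon)/(3-\epsilon)\le1+\epsilon$. ∎

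The *best rank-one approximation ratio* of order $d$ is the minimum of $\|\mathcal X\|_2/\|\mathcal X\|_F$ over nonzero $\mathcal X\in(\mathbb R^s)^{\otimes d}$. It is known to lie between $s^{-(d-1)/2}$ and $O(\sqrt{d\log d})\,s^{-(d-1)/2}$ [16, 18]. Theorem 3.1 makes the gap independent of the order.

**Corollary 3.2.** *For all $d$, the best rank-one approximation ratio is $O(\sqrt{s\log s})\,s^{-(d-1)/2}$.*

*Proof.* Apply Theorem 3.1 with $\epsilon=1$ and $m=O(s^2\log s)$. After scaling, the spin tensor has spectral norm at most $2$, and all its $s^d$ fibers have norm at least $1$. One of its $m$ output slices $\mathcal X$ has $\|\mathcal X\|_F^2\ge s^d/m$ and $\|\mathcal X\|_2\le2$. ∎

## 4. Optimality Analysis

Fix $m$ and $s$. A *contraction family* is a sequence $\mathcal K_0,\mathcal K_1,\dots$ with the following properties:

- $\mathcal K_d$ is a nonempty closed set of tensors with $d$ input modes;
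- every partial contraction of a member is a member;
- the spectral norms of all members are bounded by one constant $C$.

**Theorem 4.1.** *For every contraction family, there is a linear map $G:\mathrm{Cl}\to\mathbb R^m$ such that $\mathcal S_d(G)\in\mathcal K_d$ for all $d$.*

We first obtain the same statement with a free algebra in place of $\mathrm{Cl}$. We then use further contractions to impose the Clifford relations, and finally derive the consequences for conditioning.

### 4.1. Reduction to a Free Algebra

Let $\mathcal F$ be the algebra of real polynomials in noncommuting variables $X_1,\dots,X_{s-1}$, and let $\ell(\mathbf x)=x_0+\sum_{a\ge1}x_aX_a$. For a linear map $g:\mathcal F\to\mathbb R^m$, define
$$\mathcal S_d(g)(\mathbf x^{(1)},\dots,\mathbf x^{(d)})=g\big(\ell(\mathbf x^{(1)})\cdots\ell(\mathbf x^{(d)})\big).$$
Let $\mathcal G$ be the set of $g$ with $\mathcal S_d(g)\in\mathcal K_d$ for all $d$. Lemma 4.2 applies Ramsey's theorem [22] as in the construction of spreading models by Brunel and Sucheston [6].

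**Lemma 4.2.** *The set $\mathcal G$ is nonempty.*

*Proof.* Describe the fiber with indices $(a_1,\dots,a_d)$ by a pair $(I,w)$. Here $I=\{i_1<\dots<i_j\}$ is the set of positions with nonzero index, and $w=X_{a_{i_1}}\cdots X_{a_{i_j}}$. The fiber $(I,w)$ of $\mathcal S_d(g)$ is $g(w)$, regardless of $I$.

Fix $k$, and partition the ball of radius $C$ in $\mathbb R^m$ into finitely many cells of diameter at most $1/k$. Given $\mathcal T\in\mathcal K_d$, color each set $I$ of at most $k$ modes by the list of cells that contain the fibers $(I,w)$, as $w$ runs over words of length $|I|$. The number of colors does not depend on $d$. For large $d$, Ramsey's theorem gives a set $J$ of $k$ modes such that the color of $I\subseteq J$ depends only on $|I|$.

For each word $w$ of length at most $k$, let $g_k(w)$ be any one of the fibers $(I,w)$ with $I\subseteq J$. For $j\le k$, keep $j$ modes of $J$ and contract all other input modes with $\mathbf e_0$. The result lies in $\mathcal K_j$, and each of its fibers $(I,w)$ is within $1/k$ of $g_k(w)$.

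Pass to a subsequence of values of $k$ along which $g_k(w)$ converges for every word $w$, and extend the limit linearly to $g$. Since $\mathcal K_j$ is closed, $\mathcal S_j(g)\in\mathcal K_j$ for every $j$. ∎

Let $\mathcal M\subset\mathcal F$ be the set of finite products of elements $\ell(\mathbf x)$ with $\|\mathbf x\|=1$. It contains every word, including $1$. The formula
$$\|z\|_*=\inf\Big\{\sum_i|\alpha_i|:\ z=\sum_i\alpha_iu_i,\ u_i\in\mathcal M\Big\}$$
therefore defines a finite submultiplicative seminorm. Let $\mathcal B$ be the Banach algebra obtained by factoring out its null space and completing. The closure $\overline{\mathcal M}$ of $\mathcal M$ in $\mathcal B$ is closed under multiplication and lies in the unit ball.

Every $g\in\mathcal G$ satisfies $\|g(z)\|\le C\|z\|_*$, so it extends to $\mathcal B$. By this uniform bound and the closedness of the sets $\mathcal K_d$, the set $\mathcal G$ is compact under pointwise convergence on $\mathcal B$. Lemma 4.3 lists the operations that we can use without leaving $\mathcal G$. For $\mathbf v\in\mathbb R^{s-1}$, we write $X_{\mathbf v}=\sum_av_aX_a$.

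**Lemma 4.3.**

1. *If $g\in\mathcal G$ and $u,w\in\overline{\mathcal M}$, then the map $z\mapsto g(uzw)$ lies in $\mathcal G$.*
2. *For every $a$ and every real $t$, we have $e^{tX_a}\in\overline{\mathcal M}$.*
3. *If $\|\mathbf v\|=1$, the line segment from $1$ to $-X_{\mathbf v}^2$ lies in $\mathcal M$.*

*Proof.* For $u,w\in\mathcal M$, the tensors of $z\mapsto g(uzw)$ are partial contractions of the tensors of $g$. The first claim follows by taking limits. The second holds because
$$e^{tX_a}=\lim_{k\to\infty}\Bigg(\frac{1+tX_a/k}{\sqrt{1+t^2/k^2}}\Bigg)^k .$$
The third follows from the identity
$$\big(\sqrt{1-\tau}+\sqrt\tau\,X_{\mathbf v}\big)\big(\sqrt{1-\tau}-\sqrt\tau\,X_{\mathbf v}\big)=(1-\tau)+\tau(-X_{\mathbf v}^2),\qquad0\le\tau\le1. \qquad ∎$$

The third claim is the key to the proof. A contraction family need not be convex, and averaging well-conditioned tensors can create zeros. Averaging $1$ with $-X_{\mathbf v}^2$, however, is itself a contraction with two unit vectors. These are exactly the two elements that the Clifford relations identify.

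### 4.2. Recovering the Clifford Relations

Let $H\subset\overline{\mathcal M}$ be the countable group generated by the elements $e^{tX_a}$ with $t$ rational. Its closed linear span is a subalgebra that contains every $X_a=\lim_{t\to0}(e^{tX_a}-1)/t$, so it equals $\mathcal B$.

Let $V\subset\mathbb R^{s-1}$ consist of the standard basis vectors and the normalized sums of two distinct ones. List all elements
$$-hX_{\mathbf v}^2h^{-1}\qquad(h\in H,\ \mathbf v\in V)$$
as $c_1,c_2,\dots$, allowing repetitions. By Lemma 4.3, the segment from $1$ to each $c_j$ lies in $\overline{\mathcal M}$. Let $\mathcal C\subset\overline{\mathcal M}$ be the set of finite products of the $c_j$, including $1$. Then $h\mathcal Ch^{-1}=\mathcal C$ for all $h\in H$. Finally, put
$$P=\sum_{j\ge1}2^{-j}c_j .$$
In Lemma 4.4, we find a map that is invariant under this average.

**Lemma 4.4.** *The set $\mathcal G_0=\{g\in\mathcal G:\ g(Pz)=g(z)\text{ for all }z\in\mathcal B\}$ is nonempty.*

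*Proof.* For $t\ge0$ and $k\ge t$, each factor $1+\frac tk2^{-j}(c_j-1)$ lies in $\overline{\mathcal M}$. Hence
$$e^{t(P-1)}=\lim_{l\to\infty}\lim_{k\to\infty}\Bigg(\prod_{j=1}^l\Big(1+\frac tk2^{-j}(c_j-1)\Big)\Bigg)^k\in\overline{\mathcal M}.$$
Write $e^{t(P-1)}=\sum_{k\ge0}p_kP^k$ with the Poisson weights $p_k=e^{-t}t^k/k!$, and set $p_{-1}=0$. The weights are unimodal and $\|P^k\|_*\le1$, so
$$\|e^{t(P-1)}(P-1)\|_*\le\sum_{k\ge0}|p_k-p_{k-1}|=2\max_kp_k\longrightarrow0\qquad(t\to\infty).$$
Take $g\in\mathcal G$. By Lemma 4.3, the maps $z\mapsto g(e^{t(P-1)}z)$ lie in $\mathcal G$. Any cluster point of them as $t\to\infty$ lies in $\mathcal G_0$. ∎

Since the $c_j$ do not commute, invariance under $P$ need not imply invariance under each $c_j$. Lemma 4.5 obtains the stronger property from a maximum principle.

**Lemma 4.5.** *There is $g\in\mathcal G$ with $g(cb)=g(b)$ for all $c\in\mathcal C$ and $b\in H$.*

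*Proof.* Call a subset of $\mathcal G$ *invariant* if it is preserved by the translations $g\mapsto g(\,\cdot\,c)$ with $c\in\mathcal C$. The set $\mathcal G_0$ is nonempty, compact and invariant. By Zorn's lemma, it contains a minimal nonempty closed invariant subset $\mathcal G_1$.

Fix $b\in H$, and let
$$\mathcal Z_b=\{g\in\mathcal G_1:\ g(cb)=g(b)\text{ for all }c\in\mathcal C\}.$$
We first show that $\mathcal Z_b$ is nonempty. Choose $g\in\mathcal G_1$ that maximizes $\|g(b)\|$. For $c\in\mathcal C$, we have $g(cb)=g(bc')$ with $c'=b^{-1}cb\in\mathcal C$. Invariance of $\mathcal G_1$ then gives $\|g(cb)\|\le\|g(b)\|$. On the other hand, for every $k$,
$$g(b)=g(P^kb)=\sum_{j_1,\dots,j_k}2^{-j_1-\dots-j_k}\,g(c_{j_1}\cdots c_{j_k}b).$$
The weights are positive and sum to one. By strict convexity of the Euclidean ball, every vector in the sum equals $g(b)$. Thus $g\in\mathcal Z_b$.

The set $\mathcal Z_b$ is closed. It is also invariant: if $g\in\mathcal Z_b$ and $c,c'\in\mathcal C$, then
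$$g(cbc')=g\big(c\,(bc'b^{-1})\,b\big)=g(b),$$
which does not depend on $c$. By minimality, $\mathcal Z_b=\mathcal G_1$. This holds for every $b\in H$, so any $g\in\mathcal G_1$ has the required property. ∎

*Proof of Theorem 4.1.* Take $g$ from Lemma 4.5. For $h,h'\in H$ and $\mathbf v\in V$, the choice $c=-hX_{\mathbf v}^2h^{-1}$ and $b=hh'$ gives
$$g\big(h(1+X_{\mathbf v}^2)h'\big)=0 .$$
The span of $H$ is dense in $\mathcal B$, so this identity holds for all $h,h'\in\mathcal F$. Thus $g$ vanishes on the two-sided ideal of $\mathcal F$ generated by the elements $1+X_{\mathbf v}^2$ with $\mathbf v\in V$.

By the choice of $V$, this is the ideal generated by $1+X_a^2$ and by $X_aX_b+X_bX_a$ for $a\ne b$. Its quotient is $\mathrm{Cl}$, and the quotient map sends $\ell(\mathbf x)$ to $\lambda(\mathbf x)$. Hence $g$ descends to a linear map $G$ on $\mathrm{Cl}$, and $\mathcal S_d(G)=\mathcal S_d(g)\in\mathcal K_d$ for all $d$. ∎

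### 4.3. The Optimal Condition Number

Applying Theorem 4.1 to the tensors with a given bound on $\kappa$, we identify the limit of the optimal condition number.

**Theorem 4.6.** *For all $m\ge1$ and $s\ge2$,*
$$\lim_{d\to\infty}\kappa_d(m,s)=\sup_d\kappa_d(m,s)=\kappa_{\mathrm{spin}}(m,s),$$
*where the value $\infty$ is allowed.*

*Proof.* The sequence is nondecreasing, and by (3.1) it is bounded above by $\kappa_{\mathrm{spin}}(m,s)$. Suppose its limit is less than a finite number $K$. Let $\mathcal K_d$ consist of the tensors whose values on unit vectors all have norm in $[1,K]$. These sets form a contraction family. The map $G$ given by Theorem 4.1 satisfies $1\le\|G(h)\|\le K$ for every product $h$ of unit elements $\lambda(\mathbf x)$, that is, on all of $\mathrm{Spin}(s)$. Hence $\kappa_{\mathrm{spin}}(m,s)\le K$. ∎

Theorem 4.6 replaces infinitely many optimization problems, with $ms^d$ unknowns each, by a single problem over $m\times2^{s-1}$ matrices.

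### 4.4. Ranks Along Dimension Trees

A *dimension tree* is a rooted binary tree whose leaves are the input modes. We identify each node with the set $I$ of leaves below it, and call $\operatorname{rank}_I\mathcal T$ its rank. A tensor train or hierarchical Tucker representation of $\mathcal T$ on that tree needs an intermediate dimension at least this large at the node.

If each core of a tensor train is a nonsingular bilinear map $\mathbb R^r\times\mathbb R^s\to\mathbb R^r$, then $r\ge\delta(s)$ by the theorem of Adams [1, 2]. A well-conditioned train can have singular cores, since only some intermediate vectors are ever reached. Theorem 4.7 shows that the same bound nevertheless holds.

**Theorem 4.7.** *For every $s$ and every finite $K$, there is $d_0$ with the following property. If $\mathcal T$ has $d\ge d_0$ input modes, an output mode of any size, and $\kappa(\mathcal T)\le K$, then every dimension tree has a node of rank at least $\delta(s)$.*

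*Conversely, for every $d$ there are a tensor with $\kappa=1$ and a dimension tree in which all ranks are at most $\delta(s)$.*

*Proof.* For the converse, use a Hurwitz–Radon chain and the tree whose internal nodes are $\{1,\dots,j\}$. Its leaves have rank $s\le\delta(s)$.

For the lower bound, let $r=\delta(s)-1$. Suppose there are tensors of arbitrarily high order with $\kappa\le K$ and all ranks at most $r$ in some tree. The rank of the root is at most $r$, so we may take the output space to be $\mathbb R^r$.

A tree with $d$ leaves contains a chain $I_1\subsetneq I_2\subsetneq\cdots$ of at least $\log_2d$ nodes. Keep one mode from each of $I_1,I_2\setminus I_1,\dots$, number these modes in that order, and contract all others with $\mathbf e_0$. After scaling, we obtain tensors of arbitrarily high order such that

- all values on unit vectors have norm in $[1,K]$, and
- $\operatorname{rank}_{\{1,\dots,j\}}\le r$ for every $j$.

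Both conditions are closed and are preserved by partial contraction, so they define a contraction family. Let $G$ be the map given by Theorem 4.1. It is nonzero by the first condition.

Products of $s$ elements $\lambda(\mathbf x)$ span $\mathrm{Cl}$. Therefore $\operatorname{rank}_{\{1,\dots,s\}}\mathcal S_{2s}(G)$ equals the dimension of the space of maps
$$\{z\mapsto G(uz):\ u\in\mathrm{Cl}\}.$$
This space is a nonzero right $\mathrm{Cl}$-module under $(\phi\cdot a)(z)=\phi(az)$. Its dimension is thus at least $\delta(s)>r$, a contradiction. ∎

Theorems 3.1 and 4.7 separate general linear sketches from tree-structured ones such as those of [3]. To preserve the norms of *all* Kronecker products within a constant factor at every order, an output dimension of $O(s^2\log s)$ suffices. Some intermediate dimension must still be at least $2^{s/2-1}$.

## 5. Lower Bounds on the Output Dimension

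We first show that the results above depend on the inputs being real. Let $\kappa_{\mathbb C}$ be the condition number with both extrema taken over complex unit vectors.

**Theorem 5.1.** *Every real or complex tensor satisfies $\kappa_{\mathbb C}(\mathcal T)^2\ge d(s-1)/(e\,m)$.*

*Proof.* Assume $\mathcal T\ne0$ and scale its complex spectral norm to one. Let $\mathbf J$ be the $m\times d(s-1)$ matrix of fibers with exactly one nonzero index. Each column has norm at least $1/\kappa_{\mathbb C}(\mathcal T)$.

Take $\mathbf v^{(i)}\perp\mathbf e_0$ with $\sum_i\|\mathbf v^{(i)}\|^2=1$. For $|\zeta|=1$,
$$\|\mathcal T(\mathbf e_0+\zeta\mathbf v^{(1)},\dots,\mathbf e_0+\zeta\mathbf v^{(d)})\|\le\prod_i(1+\|\mathbf v^{(i)}\|^2)^{1/2}\le\sqrt e .$$
Cauchy's estimate for the derivative at $\zeta=0$ gives $\|\mathbf J\|_2\le\sqrt e$. Hence $d(s-1)/\kappa_{\mathbb C}(\mathcal T)^2\le\|\mathbf J\|_F^2\le e\,m$. ∎

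For real tensors, the standard mod 2 obstruction [5, 12] shows that $\kappa=\infty$ whenever $(t_1+\dots+t_d)^m\notin(t_1^s,\dots,t_d^s)$ in $\mathbb F_2[t_1,\dots,t_d]$. It gives no information once $m\ge2^{\lceil\log_2s\rceil}$. The appendix proves the following stronger bound, by extending the approach of Astey [4] and Davis [7] for $d=2$.

**Theorem 5.2.** *Let $L=\lceil\log_2s\rceil$, $d\ge2$ and $s\ge d\,2^{d+1}L$. If $\kappa_d(m,s)<\infty$, then $m>d\,(s-2^{d+2}L)$.*

**Corollary 5.3.** *The least $m$ for which $\sup_d\kappa_d(m,s)<\infty$ satisfies*
$$(1-o(1))\,s\log_2s\le m\le\binom s2+1 .$$

*Proof.* The upper bound follows from Theorem 3.1 and (3.1). For the lower bound, apply Theorem 5.2 with $d=\lfloor\log_2s-3\log_2\log_2s\rfloor$. ∎

## 6. Conclusion

Real tensors can remain well conditioned at every order with an output mode of nearly quadratic size. In the limit of high order, the optimum is given by spin tensors, and the Hurwitz–Radon dimension is the exact rank needed along a dimension tree.

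Three questions remain. The bounds in Corollary 5.3 differ by a factor of order $s/\log s$. We do not know whether $\kappa_{\mathrm{spin}}(m,s)=1$ forces $m\ge\delta(s)$. Finally, the proof of Theorem 4.1 uses compactness and gives no rate of convergence in Theorem 4.6.

## Appendix: A Lower Bound Based on Euler Classes

We prove Theorem 5.2 by turning a tensor without zeros into an ideal membership in a local ring, and then showing that this membership fails. The use of height $d$ for $d$ sign symmetries follows Johnson and Wilson [14].

### A.1. The Coefficient Ring

Let $E$ be Morava $E$-theory of height $d$ over $\mathbb F_2$. It is an even, 2-periodic $E_\infty$ ring spectrum [11]. Its coefficient ring is $E_0=\mathbb Z_2[[u_1,\dots,u_{d-1}]]$, where $\mathbb Z_2$ denotes the 2-adic integers. Write $+_F$ for its formal group law and $[2](x)=x+_Fx$.

We use Drinfeld's theorem on level structures ([9, Proposition 4.3]; see also [24]). It provides a quotient $A$ of $E_0[[t_1,\dots,t_d]]$ with two properties.

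- $A$ is a complete regular local ring of dimension $d$, with residue field $\mathbb F_2$ and maximal ideal $\mathfrak m=(t_1,\dots,t_d)$.
- In $A[[x]]$, the series $[2](x)$ is a unit times $\prod_{I\subseteq\{1,\dots,d\}}(x-t_I)$, where $t_I$ is the $+_F$-sum of the $t_i$ with $i\in I$.

In particular, $[2](t_i)=0$ in $A$. Comparing coefficients of $x$ shows that $2$ is a unit times $\prod_{I\ne\emptyset}t_I$. Since $t_I\equiv\sum_{i\in I}t_i\pmod{\mathfrak m^2}$, we obtain
$$2\in\mathfrak m^D\setminus\mathfrak m^{D+1},\qquad D=2^d-1.\tag{A.1}$$
Put $y=t_1+_F\dots+_Ft_d$.

### A.2. The Topological Obstruction

**Lemma A.1.** *If there is a continuous map $(S^{2n-1})^d\to\mathbb C^M\setminus\{0\}$ that is odd in each variable, then $y^M\in(t_1^n,\dots,t_d^n)$ in $A$.*

*Proof.* Let $B=(\mathbb{CP}^\infty)^d$, with tautological line bundles $\xi_1,\dots,\xi_d$. The function spectrum $R=F(B_+,E)$ is an even $E_\infty$ ring with $\pi_0R=E_0[[t_1,\dots,t_d]]$, where $t_i$ is the Euler class of $\xi_i$. We work with $R$-modules [10] and write $R/a$ for the cofiber of multiplication by $a\in\pi_0R$.

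The space $Z=(\mathbb{RP}^{2n-1})^d$ is homotopy equivalent to the fiber product over $B$ of the sphere bundles of all $\xi_i^{\oplus n}$ and all $\xi_i^{\otimes2}$. Applying the Gysin cofiber sequence to each bundle in turn gives an equivalence that preserves units,
$$F(Z_+,E)\simeq\bigwedge_{i=1}^d\big(R/t_i^n\wedge R/[2](t_i)\big).$$
The given map is a nowhere zero section of $(\xi_1\otimes\dots\otimes\xi_d)^{\oplus M}$ over $Z$. Its Euler class $y^M$ therefore vanishes in $E^0(Z)$.

The rings $\pi_0R$ and $A$ are regular local, of dimensions $2d$ and $d$. So the kernel of $\pi_0R\to A$ is generated by a regular sequence $f_1,\dots,f_d$, which remains regular when $t_1^n,\dots,t_d^n$ are appended. Let $Q$ be the smash product of the modules $R/b$ over these $2d$ elements $b$. Then $\pi_0Q=A/(t_1^n,\dots,t_d^n)$.

As in [25], the module $Q$ has a product that preserves the unit. Indeed, multiplication by $b$ on $R/b$ vanishes on the unit, so it factors through an element of $\pi_1(R/b)=0$. Hence the inclusion $R/b\to R/b\wedge R/b$ has a retraction, and we smash these retractions together.

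Each $t_i^n$ and each $[2](t_i)$ vanishes in $\pi_0Q$. The unit $R\to Q$ therefore extends over each $R/t_i^n$ and each $R/[2](t_i)$. Multiplying these extensions gives an $R$-module map $F(Z_+,E)\to Q$ that preserves units. Thus $y^M=0$ in $\pi_0Q$. ∎

### A.3. Nonvanishing of the Obstruction

**Lemma A.2.** *Let $d\ge2$ and $n\le2^L$. Put $k=dL$ and $p=kD$, and suppose $p\le n-1$. Then $y^M\notin(t_1^n,\dots,t_d^n)$ in $A$ for $M=d(n-1)-2p$.*

*Proof.* Since $y\equiv\sum_it_i\pmod{\mathfrak m^2}$, we can write $y=z_1+\dots+z_d$ with each $z_i$ a unit multiple of $t_i$. By (A.1), we have $2=\Delta(z)$ for a power series $\Delta$ with coefficients in $\{0,1\}$, whose lowest nonzero homogeneous part $\Delta_D$ has degree $D$. The surjection
$$\mathbb Z_2[[z_1,\dots,z_d]]/(2-\Delta)\to A$$
is an isomorphism, since both sides are regular local rings of dimension $d$.

Suppose that $y^M\in(z_1^n,\dots,z_d^n)$ in $A$. Then $y^M=(2-\Delta)w$ for some $w$ in the graded ring $\mathbb Z_2[z]/(z_1^n,\dots,z_d^n)$. This ring is free over $\mathbb Z_2$, and $\Delta$ is nilpotent in it. After inverting $2$, we find
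$$w=y^M\sum_{j\ge0}2^{-j-1}\Delta^j .$$
The component of $w$ of degree $M+p$ is $2^{-k-1}y^M\Theta$, where
$$\Theta=\sum_{j=0}^k2^{k-j}(\Delta^j)_p\equiv\Delta_D^k\not\equiv0\pmod 2$$
and $(\cdot)_p$ denotes the homogeneous part of degree $p$. Since $w$ is integral, in $\mathbb Z_2[z]$ we have
$$y^M\Theta\in\mathfrak a:=(2^{k+1},z_1^n,\dots,z_d^n).\tag{A.2}$$

We next remove the factor $\Theta$. Choose a multi-index $\beta$ with $|\beta|=p$ for which the coefficient $\Theta_\beta$ is odd. With new variables $\zeta=(\zeta_1,\dots,\zeta_d)$, put
$$\Phi(z,\zeta)=y(z-\zeta)^{M+p}\,\Theta(z),\qquad\text{so that}\qquad\Phi(z+\zeta,\zeta)=y(z)^{M+p}\,\Theta(z+\zeta).$$
For $|\alpha|\le p$, the coefficient of $\zeta^\alpha$ in $\Phi(z,\zeta)$ is a multiple of $y^M\Theta$, so it lies in $\mathfrak a$ by (A.2). For any $f\in\mathfrak a$ and $\alpha\le\beta$, the coefficient of $\zeta^{\beta-\alpha}$ in $f(z+\zeta)$ lies in the ideal
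$$\mathfrak a'=(2^{k+1},z_1^{n-\beta_1},\dots,z_d^{n-\beta_d}).$$
Taking the coefficient of $\zeta^\beta$ in $\Phi(z+\zeta,\zeta)$ therefore gives $\Theta_\beta\,y^{M+p}\in\mathfrak a'$, and $\Theta_\beta$ is a unit.

The integers $a_i=n-1-\beta_i$ are nonnegative and sum to $M+p$. The coefficient of $z_1^{a_1}\cdots z_d^{a_d}$ in $y^{M+p}$ is the multinomial coefficient $\binom{M+p}{a_1,\dots,a_d}$, which must then be divisible by $2^{k+1}$. By Legendre's formula, its 2-adic valuation is at most the sum of the binary digit sums of the $a_i$. That sum is at most $dL=k$, a contradiction. ∎

*Proof of Theorem 5.2.* Let $n=\lfloor s/2\rfloor$, and take $p$ and $M$ as in Lemma A.2. The hypothesis on $s$ gives $p\le s/2-dL\le n-1$.

Suppose $\kappa(\mathcal T)<\infty$ and $m\le2M$. Restrict each input to the unit sphere of $\mathbb R^{2n}$, and embed $\mathbb R^m$ in $\mathbb C^M$. This gives a map as in Lemma A.1, contradicting Lemma A.2. Hence
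$$m>2M\ge d(s-3)-4d(2^d-1)L\ge d\,(s-2^{d+2}L). \qquad ∎$$
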